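# Splitting methods for sums of maximal monotone operators of type (D) in Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a projective splitting method for the sum of two maximal monotone operators of Gossez type (D) in an Asplund space $X$, which need not be reflexive. The operators are accessed separately, through inexact proximal steps in the given norm. If the sum has a zero, the residuals tend to zero, the dual sequence converges in norm, and the primal sequence converges weak* in $X^{**}$. The limits solve the bidual extension of the problem. If the primal limit lies in $X$, as it does when $X$ is reflexive, it is a zero of the sum and the primal convergence is also strong. Conversely, if $X$ is not Asplund, no deterministic method based on inexact proximal steps can guarantee norm convergence to a dual solution. If $X$ contains $\ell_1$, no such method can guarantee even a bounded primal sequence with one weak* cluster point solving the extended problem.

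## 1. Introduction

Given maximal monotone operators $A,B$ from a real Banach space $X$ to its dual $X^*$, we study problem P: find $z\in X$ with
$$0\in A(z)+B(z).$$
Variational inequalities and convex feasibility problems have this form. A *splitting method* for P solves only subproblems in which a single operator appears.

In Hilbert spaces, the classical example is the Douglas–Rachford method [13]. Eckstein and Svaiter [7] proposed a different scheme, aimed at the set
$$S_e(A,B)=\{(z,w):-w\in A(z),\ w\in B(z)\}.$$
One proximal step for each operator yields a halfspace containing this set, and the current pair is projected onto it.

Iusem and Svaiter [12] carried this scheme to reflexive spaces by means of Bregman distances. Their auxiliary functions must be, among other things, totally convex and uniformly differentiable on bounded sets. If P is solvable, their Theorem 4.4 states that

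- (i) the iterates are bounded and their weak cluster points lie in $S_e(A,B)$;
- (ii) the iterates converge weakly, provided that the derivatives of the auxiliary functions are also weak-to-weak* continuous.

The closest later result is due to Combettes and Nguyen [4, Theorem 3.2], who also allow a linear composition. By adding a Haugazeau step they obtain strong convergence without the continuity assumption in (ii). They still require reflexivity, and auxiliary functions with uniform properties on bounded sets. The forward-backward method of [3] also works in reflexive spaces. Iusem and Resmerita [11] studied a proximal method in nonreflexive spaces, for a single operator. We know of no earlier convergence theorem for splitting two general operators of type (D) without reflexivity.

We will replace reflexivity by the *Asplund property*: every separable subspace of $X$ has a separable dual. All reflexive spaces have this property, and so do $c_0(I)$ for every set $I$ and the space of compact operators on a Hilbert space. We assume that $A$ and $B$ are of type (D). This is automatic in reflexive spaces and for subdifferentials, and it is exactly the condition under which our proximal steps exist. The results are the following.

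1. In every Asplund space, the algorithm of Section 3 converges whenever P, or just its extension to $X^{**}\times X^*$, is solvable. The limit solves the extended problem. The dual variable converges in norm. The primal one converges weak* in $X^{**}$, and in norm if its limit lies in $X$ (Theorem 4.5). No smoothness or strict convexity of the norm is needed, and no auxiliary function has to be supplied.
2. For deterministic methods using inexact proximal steps, guaranteed norm convergence to a dual solution characterizes Asplund spaces (Corollary 5.3).
3. For the same class of methods, even the bidual version of (i) is unattainable in spaces containing $\ell_1$, such as $L^1[0,1]$ and $C[0,1]$ (Theorem 5.4).

The main difficulty is that a bounded sequence can escape to the bidual while violating each new halfspace by a fixed amount. For this reason our algorithm differs from the one in [12]. We project in a Euclidean space of coefficients, and we aim at regularized problems, which always have approximate solutions in the original space.

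Several ingredients are borrowed. These are the separating halfspaces of [7, 12], Tikhonov–Browder regularization [2], Fitzpatrick's convexification of monotone graphs [9], and Polyak's subgradient step [17]. Our regularizer follows the Kadec–Klee renorming (see [6, Chapter II]). The separable reduction rests on [5, 8], and the negative results use resisting oracles in the sense of [16].

Section 2 collects the tools, Section 3 states the algorithm, and Section 4 analyzes it. Section 5 contains the negative results.

## 2. Preliminaries

We identify operators with their graphs, and $X$ with a subspace of $X^{**}$. Let $E=X\times X^*$ and $\widehat E=X^{**}\times X^*$. All products carry the $\ell_2$-sum norm. On $\widehat E$ define
$$q(z,w)=\langle z,w\rangle,\qquad [(z,w),(z',w')]=\langle z,w'\rangle+\langle z',w\rangle .$$
This bilinear form identifies $\widehat E$ with the dual of $E$, and so gives it a weak* topology. We extend $q$ and $[\cdot,\cdot]$ to $\widehat E^2$ by summing over the two components. In both spaces,
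$$q(P-R)=q(P)-[P,R]+q(R),\qquad |[P,R]|\le\|P\|\,\|R\|.$$

A set $M$ in $E$ or $E^2$ is *monotone* if $q(R-R_0)\ge0$ for all $R,R_0\in M$, that is,
$$q(R)\ge [R,R_0]-q(R_0).\tag{2.1}$$

For $\lambda,\varepsilon>0$, a *$(\lambda,\varepsilon)$-step* of $T\subset E$ at $(z,w)\in E$ is a pair $(x,t)\in T$ such that
$$\frac1{2\lambda}\|x-z\|^2+\frac\lambda2\|t-w\|^2+\langle x-z,t-w\rangle\le\varepsilon.\tag{2.2}$$
Following Simons [18], $T$ is *quasidense* if $(1,\varepsilon)$-steps exist at every point for every $\varepsilon>0$. A maximal monotone operator is quasidense if and only if it is of type (D) [14, 15, 19]. Type (D) is preserved by positive multiples, so $(\lambda,\varepsilon)$-steps then exist for all $\lambda>0$. Subdifferentials of proper lower semicontinuous convex functions are of type (D) [10].

The *Gossez extension* of $T$ is
$$\widehat T=\{\xi\in\widehat E: q(r-\xi)\ge0\ \text{for all } r\in T\}.$$
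The solution set of the extended problem is
$$\widehat S(A,B)=\{(z,w)\in\widehat E:(z,-w)\in\widehat A,\ (z,w)\in\widehat B\}.$$
For maximal monotone operators, $\widehat T\cap E=T$, and hence $\widehat S(A,B)\cap E=S_e(A,B)$.

We include a proof of the following standard facts, because we need them without maximality.

**Lemma 2.1.**

i) *If $T$ is quasidense, then $\inf_{r\in T}q(r-\xi)\le0$ for all $\xi\in\widehat E$.*

ii) *If $T$ is quasidense, $(z,w)\in\widehat T$, and $u\in X^*$ is at most $c$ on the domain of $T$, then $\langle z,u\rangle\le c$.*

iii) *If $M$ is monotone, $\sigma>0$, and $P$ ranges over a bounded set, then the points $R\in M$ with $\sigma\|R-P\|^2+q(R-P)\le1$ form a bounded set.*

*Proof.* i) Let $\xi=(z,w)$ and $\varepsilon>0$. Choose $t\in X^*$ with $\frac12\|(z,t)\|^2+\langle z,t\rangle\le\varepsilon$, and a $(1,\varepsilon)$-step $r$ at $p=(0,w-t)$. Then
$$q(r-\xi)\le q(r-p)+q(\xi-p)+\tfrac12\|r-p\|^2+\tfrac12\|\xi-p\|^2\le2\varepsilon .$$

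ii) Take a $(1,1)$-step $(x,t)$ at $(0,w+Nu)$, where $N>0$, and let $d=t-w-Nu$. Then
$$0\le\langle x-z,d+Nu\rangle\le1-\tfrac12\|d\|^2+\|z\|\|d\|+N(c-\langle z,u\rangle)\le1+\tfrac12\|z\|^2+N(c-\langle z,u\rangle).$$
Let $N\to\infty$.

iii) Fixing $R_0$ in (2.1) gives $q(R-P)\ge-C(1+\|R\|)$ for some constant $C$. □

For $P=((y,a),(x,b))\in\widehat E^2$ and $\xi=(z,w)\in\widehat E$, put
$$\pi P=(y,b),\qquad DP=(y-x,-a-b),\qquad \xi^\sharp=((z,-w),(z,w)).$$
We regard $\pi P$ as a candidate solution and $DP$ as its residual. The map $P\mapsto(\pi P,DP)$ is an automorphism of $E^2$. Direct computation gives
$$q(P)=-[\pi P,DP],\qquad [P,\Xi]=-[\pi P,D\Xi]-[\pi\Xi,DP],\qquad \|P-(\pi P)^\sharp\|=\|DP\|.\tag{2.3}$$
Also, $\pi\xi^\sharp=\xi$ and $D\xi^\sharp=0$.

From now on $M=A\times B\subset E^2$. The next lemma is a bidual version of [4, Proposition 2.1].

**Lemma 2.2.** *Let $A,B$ be monotone and quasidense.*

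i) *$\xi\in\widehat S(A,B)$ if and only if $q(R-\xi^\sharp)\ge0$ for all $R\in M$. The set $\widehat S(A,B)$ is convex and weak\* closed.*

ii) *If $\{R_n\}\subset M$ is bounded and $DR_n\to0$, then all weak\* cluster points of $\{\pi R_n\}$ belong to $\widehat S(A,B)$.*

*Proof.* The infimum of $q(R-\xi^\sharp)$ over $M$ is the sum of an infimum over $A$ and one over $B$. Both are nonpositive by Lemma 2.1(i), so their sum is nonnegative exactly when each is nonnegative. Moreover,
$$q(R-\xi^\sharp)=q(R)+[\xi,DR]$$
is affine and weak* continuous in $\xi$. This proves (i).

For fixed $R\in M$, (2.3) gives $q(R-(\pi R_n)^\sharp)-q(R-R_n)\to0$. Since $q(R-R_n)\ge0$, item (ii) follows from (i). □

We now construct the regularizers. Let $\{(e_i,e_i^*)\}_{i\ge1}\subset E$ satisfy
$$\sum_i\|(e_i,e_i^*)\|^2\le1.\tag{2.4}$$
Put $V_i=\operatorname{span}\{e_1,\dots,e_i\}$ and $W_i=\operatorname{span}\{e_1^*,\dots,e_i^*\}$. For $1\le n\le\infty$, define on $\widehat E$
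$$h_n(z,w)=\tfrac12\|(z,w)\|^2+\sum_{i=1}^n\Big(\langle z,e_i^*\rangle^2+\langle e_i,w\rangle^2+2^{-i}\operatorname{dist}(z,V_i)^2+2^{-i}\operatorname{dist}(w,W_i)^2\Big).\tag{2.5}$$
Every term is convex and weak* lower semicontinuous, and $h_n$ increases to $h_\infty$ uniformly on bounded sets. For finite $n$ and $d\in E$, let
$$h_n^\circ(d)=\sup_{p\in E}\{[p,d]-h_n(p)\}.$$
Then
$$\tfrac12\|\xi\|^2\le h_n(\xi)\le\tfrac52\|\xi\|^2,\qquad \tfrac1{10}\|d\|^2\le h_n^\circ(d)\le\tfrac12\|d\|^2.\tag{2.6}$$

**Lemma 2.3.** *For finite $n$ and $\xi,\zeta\in\widehat E$,*
$$\sup_{d\in E}\{[\xi,d]-h_n^\circ(d)\}=h_n(\xi),\qquad \sup_{p\in E}\{[p,\zeta]-h_n(p)\}\ge[\xi,\zeta]-h_n(\xi).$$

*Proof.* Write $h_n(z,w)=f(z)+g(w)$. The function $f$ is a finite positive combination of functions $\|\Lambda^{**}z\|^2$, where $\Lambda$ is the identity, a functional $e_i^*$, or a quotient map $X\to X/V_i$. The biconjugate of $\|\Lambda\cdot\|^2$ is $\|\Lambda^{**}\cdot\|^2$, and biconjugation is additive on real-valued continuous convex functions. Hence $f=(f|_X)^{**}$. The function $g$ is convex and weak* lower semicontinuous, so it is the conjugate of $g^*|_X$. These facts give the equality.

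For the inequality, write $\xi=(z,w)$ and $\zeta=(v,u)$. Restrict the supremum to $p\in X\times\{w\}$, and use $(f|_X)^*(u)\ge\langle z,u\rangle-f(z)$. □

Finally, we quote part of [5, Theorem 2.3], which builds on [8].

**Proposition 2.4.** *If $X$ is Asplund, there is a map $G$ from countable subsets of $X$ to countable subsets of $X^*$ with the following properties.*

i) *The restrictions of the elements of $G(C)$ to $\overline{\operatorname{span}}\,C$ are norm dense in the dual of this subspace.*

ii) *$G(\bigcup_jC_j)=\bigcup_jG(C_j)$ for every increasing sequence $\{C_j\}$.*

## 3. A splitting algorithm in Asplund spaces

In this section and the next, $X$ is Asplund and $A,B$ are maximal monotone of type (D).

The iterations, indexed by $k$, are grouped in cycles, indexed by $n$. Cycle $n$ has a parameter $\tau_n>0$ and uses the following functions of $P,R\in E^2$:
$$\Gamma_n(P)=\tau_nh_n(\pi P)+\tau_nh_n^\circ(DP/\tau_n),\qquad F_n(P,R)=\Gamma_n(P)+[P,R]-q(R).$$
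By (2.3) and (2.6), $\Gamma_n$ is convex and Lipschitz on bounded sets, and for some $\beta_n>0$,
$$\Gamma_n(P)\ge\beta_n\|P\|^2,\qquad \Gamma_n(P)+q(P)\ge0.\tag{3.1}$$

The state at iteration $k$ is a vector in $\mathbb R^{4k}$, whose Euclidean norm is denoted by $|\cdot|$. We embed $\mathbb R^{4k}$ in $\mathbb R^{4(k+1)}$ by appending zeroes, and define
$$Lc=\sum_i\big((c_{i1}e_i,\ c_{i2}e_i^*),\ (c_{i3}e_i,\ c_{i4}e_i^*)\big)\in E^2.$$
By (2.4), $\|Lc\|\le|c|$.

**Algorithm AS.**

i) **Initialization:** Choose $\theta\in(0,1]$, parameters $\lambda_k,\mu_k\in[\theta,1/\theta]$ and $\rho_k\in[\theta,2-\theta]$, and $\tau_n\in(0,1]$ with $\tau_n\to0$. Set $\varepsilon_n=\tau_n^4$. Start with $k=n=1$ and $c^1=0$.

ii) **Direction step:** Obtain $(e_k,e_k^*)$ from one of the two rules below, fixed for the whole run.

iii) **Proximal step:** Let $P^k=Lc^k=(p_1^k,p_2^k)$. Find a $(\lambda_k,\varepsilon_n/2)$-step $r_1^k$ of $A$ at $p_1^k$, and a $(\mu_k,\varepsilon_n/2)$-step $r_2^k$ of $B$ at $p_2^k$. Put $R^k=(r_1^k,r_2^k)$ and $\delta_k=F_n(P^k,R^k)$.

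iv) **Projection step:** If $\delta_k>\varepsilon_n$, take a subgradient $s^k$ at $c^k$ of the convex function $c\mapsto F_n(Lc,R^k)$ on $\mathbb R^{4k}$, and set
$$c^{k+1}=c^k-\frac{\rho_k\delta_k}{2|s^k|^2}\,s^k,$$
with $c^{k+1}=c^k$ if $s^k=0$.

If $\delta_k\le\varepsilon_n$, end cycle $n$ with the output
$$(z_n,w_n)=\pi P^k,\qquad ((y_n,a_n),(x_n,b_n))=R^k,$$
set $c^{k+1}=c^k$, and increase $n$ by one.

In both cases, increase $k$ by one and return to (ii).

**Fixed rule** (available when $X^*$ is separable). Choose in advance a sequence satisfying (2.4) such that $\{e_i\}$ and $\{e_i^*\}$ have dense spans in $X$ and $X^*$.

**Adaptive rule** (available in every Asplund space). Let $Q_j$ be the set of pairs $(v,w)$ in which $v$ is a rational combination of $e_1,\dots,e_j$, and $w$ is a rational combination of $e_1^*,\dots,e_j^*$. After iteration $j$, arrange the following countably many requests for elements of $E$ in a list:

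- a) the pairs $r_1^j$ and $r_2^j$;
- b) the pairs $(0,u)$ with $u\in G(\{e_1,\dots,e_j\})$;
- c) for each $(v,w)\in Q_j$ and integer $m\ge1$, a pair $(x,0)$ with $\|x\|\le1$ and $\langle x,w\rangle\ge\|w\|-1/m$;
- d) for each $p\in Q_j$, integer $m\ge1$ and $T\in\{A,B\}$, a $(1,1/m)$-step of $T$ at $p$.

Request $i$ of list $j$ is served at iteration $k=2^j(2i-1)$. The resulting pair, multiplied by a positive number so that its norm is at most $2^{-k}$, is $(e_k,e_k^*)$. For odd $k$ take $(e_k,e_k^*)=(0,0)$.

**Remark 3.1.** In a Hilbert space, (2.2) with $\varepsilon=0$ reads $x+\lambda t=z+\lambda w$, which is the proximal step of [7]. Without reflexivity a positive tolerance is unavoidable. Indeed, an exact step of the zero operator at $(0,w)$ exists only if $w$ attains its norm, and by James's theorem some $w$ does not.

**Remark 3.2.** The update in (iv) is a relaxed orthogonal projection onto the halfspace $\{c: s^k\cdot(c-c^k)\le-\delta_k/2\}$. Evaluating $F_n$ and $s^k$ requires convex optimization involving $h_n$, but neither $A$ nor $B$. Thus an iteration uses two proximal steps under the fixed rule and at most three under the adaptive one. In $c_0$, the fixed rule can use multiples of the unit vectors. The adaptive rule is mainly of theoretical interest.

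## 4. Convergence analysis

We first show that the target of each cycle is nonempty, whether or not P has solutions. The proof uses only that $A$ and $B$ are monotone and quasidense.

**Proposition 4.1.** *For all $n$, $\ \inf_{S\in E^2}\sup_{R\in M}F_n(S,R)\le0$.*

*Proof.* We omit the index $n$. Let $K$ be the convex hull of $\{(R,q(R)):R\in M\}$. By (2.1), $[S,R]-q(R)\le s$ for all $(S,s)\in K$ and $R\in M$. So it suffices to prove that
$$m:=\inf_{(S,s)\in K}\{\Gamma(S)+s\}\le0.$$
We may assume that $m$ is finite. Separate $K$ from the open convex set $\{(S,s):\Gamma(S)+s<m\}$. This set projects onto $E^2$, so the separating hyperplane is not vertical. Hence there are $\Xi\in\widehat E^2$ and $\alpha\in\mathbb R$ such that
$$q(R)\ge[R,\Xi]+\alpha\quad(R\in M),\qquad m-\Gamma(S)\le[S,\Xi]+\alpha\quad(S\in E^2).$$
The first inequality and Lemma 2.1(i), applied to $A$ and to $B$, give $\alpha\le-q(\Xi)$.

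In the second inequality, change variables to $p=\pi S$ and $d=DS/\tau$. By (2.3) and Lemma 2.3,
$$\begin{aligned}
m-\alpha&\le\inf_{p\in E}\{\tau h(p)-[p,D\Xi]\}+\tau\inf_{d\in E}\{h^\circ(d)-[\pi\Xi,d]\}\\
&\le\tau h(\pi\Xi)-[\pi\Xi,D\Xi]-\tau h(\pi\Xi)=q(\Xi).
\end{aligned}$$
Therefore $m\le0$. □

The algorithm performs infinitely many iterations, even if some cycle never ends. Let $V$ and $W$ be the closed spans of $\{e_i\}$ and $\{e_i^*\}$, and set
$$A_0=A\cap(V\times W),\qquad B_0=B\cap(V\times W).$$

**Proposition 4.2.** *Restriction to $V$ is an isometry of $W$ onto $V^*$. With this identification:*

i) *$A_0$ and $B_0$ are monotone and quasidense in $V\times V^*$, and $R^k\in A_0\times B_0$ for all $k$.*

ii) *The functions $h_n$ and $h_n^\circ$, defined with $V$ in place of $X$, agree on $V\times W$ with the original ones.*

*Proof.* Under the fixed rule, $V=X$ and $W=X^*$. Consider the adaptive rule. Requests (c) make the restriction map isometric. Requests (b) and Proposition 2.4 make its range dense, so it is onto.

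i) Requests (a) give $R^k\in A_0\times B_0$. Given $p\in V\times W$, take $p_m\in\bigcup_jQ_j$ with $p_m\to p$. Requests (d) provide $(1,1/m)$-steps $r_m\in A_0$ at $p_m$. They are bounded by Lemma 2.1(iii), and so
$$\tfrac12\|r_m-p\|^2+q(r_m-p)\to0.$$
Thus $A_0$ is quasidense, and likewise $B_0$.

ii) Mark the functions defined in $V$ with a superscript. Clearly $h_n^V=h_n$ on $V\times W$, and hence $(h_n^V)^\circ\le h_n^\circ$ there.

For $p=(z,w)\in E$, let $p'=(z|_W,w|_V)\in V^{**}\times V^*$. The map $p\mapsto p'$ is linear and does not increase the norm of either component. It fixes $V\times W$ and preserves pairings with elements of $V\times W$. Therefore $h_n^V(p')\le h_n(p)$. By Lemma 2.3 in $V$, for $d\in V\times W$,
$$[p,d]-h_n(p)\le[p',d]-h_n^V(p')\le(h_n^V)^\circ(d).$$
Taking the supremum over $p$ finishes the proof. □

Consequently, steps (iii) and (iv) can be regarded as performed in $V$ with the operators $A_0,B_0$. The advantage is that the range of $L$ is dense in $(V\times V^*)^2$.

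Put $\sigma=\theta/2$. Adding the two inequalities of the Proximal step gives
$$\sigma\|R^k-P^k\|^2+q(R^k-P^k)\le\varepsilon_n.\tag{4.1}$$
We will also use the identities
$$F_n(P,R)=\Gamma_n(P)+q(P)-q(P-R)=\Gamma_n(P)+q(R)+[P-R,R].\tag{4.2}$$
The first of them and (4.1) yield
$$\Gamma_n(P^k)+q(P^k)+\sigma\|R^k-P^k\|^2\le\delta_k+\varepsilon_n.\tag{4.3}$$

**Proposition 4.3.** *Every cycle ends after finitely many iterations.*

*Proof.* We work in $V$. Suppose that cycle $n$ does not end, and consider only the iterations in this cycle. Then $\delta_k>\varepsilon_n$, and (3.1) and (4.3) give $\|R^k-P^k\|^2\le2\delta_k/\sigma$. Fix $R_0\in A_0\times B_0$. By (4.2), (3.1) and (2.1),
$$\delta_k\ge\beta_n\Big(\tfrac12\|R^k\|^2-\frac{2\delta_k}\sigma\Big)-\Big(\|R_0\|+\sqrt{2\delta_k/\sigma}\Big)\|R^k\|-q(R_0).$$
Hence $\|R^k\|=O(1+\sqrt{\delta_k})$. Since $\delta_k>\varepsilon_n$, there is $C>0$, independent of $k$, with $\|R^k\|\le C\delta_k$.

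Proposition 4.1, applied to $A_0$ and $B_0$, provides $S\in(V\times W)^2$ with $F_n(S,R^k)\le\varepsilon_n/4$ for all $k$. By density, there is a finitely supported $\bar c$ such that
$$\Gamma_n(L\bar c)\le\Gamma_n(S)+\varepsilon_n/8,\qquad \|L\bar c-S\|\le1/(8C).$$
It follows that
$$F_n(L\bar c,R^k)\le\varepsilon_n/4+\varepsilon_n/8+\delta_k/8\le\delta_k/2 .$$
For large $k$ we have $\bar c\in\mathbb R^{4k}$, and the subgradient inequality gives $s^k\cdot(c^k-\bar c)\ge\delta_k/2$. Thus $s^k\ne0$ and
$$|c^{k+1}-\bar c|^2\le|c^k-\bar c|^2-\rho_k(2-\rho_k)\frac{\delta_k^2}{4|s^k|^2}\le|c^k-\bar c|^2-\frac{\theta\varepsilon_n^2}{4|s^k|^2}.\tag{4.4}$$

So $\{c^k\}$ and $\{P^k\}$ are bounded. By (4.1) and Lemma 2.1(iii), $\{R^k\}$ is bounded too. Since $\Gamma_n$ is Lipschitz on bounded sets and $\|Lc\|\le|c|$, the subgradients $s^k$ are bounded. Then (4.4) decreases a nonnegative quantity by a fixed positive amount infinitely often, which is impossible. □

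Let $P_n,R_n$ be the values of $P^k,R^k$ at the end of cycle $n$, and put
$$p_n=\pi P_n=(z_n,w_n),\qquad d_n=DP_n/\tau_n.$$

**Lemma 4.4.**

i) *Along any subsequence on which $p_n$ is bounded, $\|DR_n\|=O(\tau_n)$, $\pi R_n-p_n\to0$, and all weak\* cluster points of $p_n$ belong to $\widehat S(A,B)$.*

ii) *If $\xi\in\widehat S(A,B)$, then $\{p_n\}$ is bounded and $\limsup_nh_\infty(p_n)\le h_\infty(\xi)$.*

*Both statements also hold with $V,A_0,B_0$ in place of $X,A,B$.*

*Proof.* From (4.3), (3.1) and (2.3),
$$\|R_n-P_n\|\le\sqrt{2/\sigma}\,\tau_n^2,\qquad h_n(p_n)+h_n^\circ(d_n)-[p_n,d_n]\le2\tau_n^3.\tag{4.5}$$
In particular, $\|R_n\|=O(1+\|p_n\|+\|d_n\|)$.

i) If $p_n$ is bounded, then so is $d_n$, by (4.5) and (2.6). The assertions follow from the first inequality in (4.5) and Lemma 2.2(ii).

ii) By Lemma 2.2(i), $q(R_n)\ge[R_n,\xi^\sharp]$. So (4.2) gives
$$\varepsilon_n\ge\Gamma_n(P_n)+[P_n,\xi^\sharp]+[P_n-R_n,R_n-\xi^\sharp].$$
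Here $[P_n,\xi^\sharp]=-\tau_n[\xi,d_n]$. Dividing by $\tau_n$, we obtain
$$h_n(p_n)+h_n^\circ(d_n)-[\xi,d_n]\le\tau_n^3+\sqrt{2/\sigma}\,\tau_n\|R_n-\xi^\sharp\|.$$
By (2.6), the left side grows quadratically in $(p_n,d_n)$, uniformly in $n$. The right side grows at most linearly. Hence $\{p_n\}$, $\{d_n\}$ and $\{R_n\}$ are bounded, and the right side tends to zero. By Lemma 2.3,
$$h_n^\circ(d_n)-[\xi,d_n]\ge-h_n(\xi)\ge-h_\infty(\xi).$$
Since $h_n\to h_\infty$ uniformly on bounded sets, (ii) follows.

Maximality was not used, so Proposition 4.2 gives the last statement. □

We can now prove the main result.

**Theorem 4.5.** *Let $X$ be an Asplund space, and let $A,B$ be maximal monotone operators of type (D). Algorithm AS completes infinitely many cycles, and its outputs satisfy $a_n\in A(y_n)$ and $b_n\in B(x_n)$. Moreover:*

i) *If $\widehat S(A,B)=\emptyset$, then $\|(z_n,w_n)\|\to\infty$.*

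ii) *If $\widehat S(A,B)\ne\emptyset$, in particular if P has a solution, then*
$$\|x_n-y_n\|+\|a_n+b_n\|=O(\tau_n).$$
*There is $(\bar z,\bar w)\in\widehat S(A,B)$ such that $w_n$, $b_n$ and $-a_n$ converge in norm to $\bar w$, while $z_n$, $x_n$ and $y_n$ converge weak\* in $X^{**}$ to $\bar z$.*

iii) *If the limit $\bar z$ in (ii) belongs to $X$, then $(\bar z,\bar w)\in S_e(A,B)$, so $\bar z$ solves P, and $z_n$, $x_n$ and $y_n$ converge to $\bar z$ in norm. This is the case if the bounded subsets of the domain of one of the operators are relatively weakly compact, and in particular if $X$ is reflexive.*

*Proof.* The first assertion follows from Proposition 4.3. Item (i) follows from Lemma 4.4(i) and Alaoglu's theorem.

ii) By Lemma 4.4 in $X$, the sequence $\{p_n\}$ is bounded, the residual estimate holds, and $\pi R_n-p_n\to0$. It remains to prove the convergence of $z_n$ and $w_n$ and to identify the limit.

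We pass to $V$. By Lemma 4.4(i), the set $\widehat S(A_0,B_0)\subset V^{**}\times V^*$ is nonempty. It is convex and weak* closed by Lemma 2.2. The $e_i^*$ separate the points of $V^{**}$, and the $e_i$ separate those of $V^*$. Hence $h_\infty$ is strictly convex on $V^{**}\times V^*$. Being coercive and weak* lower semicontinuous, it has a unique minimizer $\bar\xi=(\bar z,\bar w)$ on $\widehat S(A_0,B_0)$.

By Lemma 4.4 in $V$, each weak* cluster point of $\{p_n\}$ lies in this set and has value at most $h_\infty(\bar\xi)$. Therefore $p_n\to\bar\xi$ weak*, and $h_\infty(p_n)\to h_\infty(\bar\xi)$.

Each term of (2.5) is weak* lower semicontinuous, and so is the sum of all the other terms. Thus every term converges separately. In particular, for all $i$,
$$\operatorname{dist}(w_n,W_i)\to\operatorname{dist}(\bar w,W_i),\qquad \operatorname{dist}(z_n,V_i)\to\operatorname{dist}(\bar z,V_i).\tag{4.6}$$
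Since $\bar w\in V^*=W$, the first limit tends to zero as $i\to\infty$. The spaces $W_i$ are finite dimensional and $\{w_n\}$ is bounded, so $\{w_n\}$ is totally bounded. Hence $w_n\to\bar w$ in norm.

Under the canonical embedding of $V^{**}$ in $X^{**}$, we have $z_n\to\bar z$ weak* in $X^{**}$. Lemma 4.4(i) in $X$ now gives $(\bar z,\bar w)\in\widehat S(A,B)$.

iii) If $\bar z\in X$, maximality gives $(\bar z,\bar w)\in S_e(A,B)$. Also $\bar z\in V$, because it is a weak limit of points of $V$. The second limit in (4.6) then yields norm convergence as above. Under the compactness assumption, $\{y_n\}$ or $\{x_n\}$ has a weak cluster point in $X$, which must be $\bar z$. □

The rate in (ii) refers to cycles, and we claim no bound on their length. For problems posed in a dual space, such as $\ell_1$ or the trace class, the theorem produces a solution in that space.

**Corollary 4.6.** *Let $X$ be Asplund, and let $\varphi,\psi$ be proper, convex and weak\* lower semicontinuous on $X^*$. Assume that $\partial\varphi+\partial\psi$ has a zero. Let $f,g$ be the lower semicontinuous convex functions on $X$ with $f^*=\varphi(-\,\cdot)$ and $g^*=\psi$. Then, for $A=\partial f$ and $B=\partial g$, the sequence $\{w_n\}$ converges in norm to a zero of $\partial\varphi+\partial\psi$.*

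*Proof.* The Gossez extension of $\partial f$ is $(\partial f^*)^{-1}$ [10, Théorème 3.1], and likewise for $g$. Hence $(z,w)\in\widehat S(A,B)$ if and only if $-z\in\partial\varphi(w)$ and $z\in\partial\psi(w)$. Apply Theorem 4.5(ii). □

## 5. Necessity of the assumption on the space

We now let $X$ be any Banach space, and allow much more general proximal steps. A *query* consists of:

- the choice of one of the two operators, call it $T$;
- a tolerance $\varepsilon>0$;
- a convex function $\kappa:X\to\mathbb R$, bounded on bounded sets, with $\kappa(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

An *answer* is any $(x,t)\in T$ with
$$\Theta(x,t):=\kappa(x)+\kappa^*(-t)+\langle x,t\rangle\le\varepsilon.$$
The function $\Theta$ is Lipschitz on bounded sets. The choice $\kappa(x)=\|x-z\|^2/(2\lambda)-\langle x,w\rangle$ gives (2.2). Other choices give inexact versions of the Bregman steps in [12].

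A *method* is any deterministic rule which, from the first $k-1$ answers, produces an output $(z^k,w^k)\in E$ and the $k$-th query. A *run* on $(A,B)$ is an infinite sequence of such outputs, queries and valid answers. Algorithm AS is a method once its free choices are fixed and its latest output (initially zero) is repeated between the ends of cycles.

**Lemma 5.1.** *Given $\kappa$ and $\varepsilon,\rho>0$, there is $\delta>0$ with the following property. If $f$ is proper, convex and lower semicontinuous, $\|x_0\|\le\rho$, and $(f+\kappa)(x_0)\le\inf(f+\kappa)+\delta$, then some $(x,t)\in\partial f$ satisfies $\|x-x_0\|<\varepsilon$ and $\Theta(x,t)<\varepsilon$.*

*Proof.* By the Brøndsted–Rockafellar theorem [1], each point in the graph of the $\delta$-subdifferential is within $\sqrt\delta$, in each component, of a point in the graph of the subdifferential. Apply this to $f+\kappa$ at $(x_0,0)$ and use the sum rule. We get $(x,t)\in\partial f$ and $u\in\partial\kappa(x)$ with $\|x-x_0\|\le\sqrt\delta$ and $\|t+u\|\le\sqrt\delta$.

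Now $\Theta(x,-u)=0$. For $\delta\le1$, the pair $(x,u)$ stays in a bounded set independent of $f$. So any sufficiently small $\delta$ works. □

In particular, a query to a subdifferential always has an answer with $\Theta<\varepsilon$, since $f+\kappa$ is bounded below and has bounded sublevel sets.

**Theorem 5.2.** *Suppose that $X$ is not Asplund. For every method there are subdifferentials $A,B$ with $S_e(A,B)\ne\emptyset$, and a run on them, such that*
$$\inf\{\|w^k-w\|:\ k\ge1,\ (z,w)\in\widehat S(A,B)\}>0.$$

*Proof.* Take a closed separable subspace $V$ with nonseparable dual, and let $\mathbb B$ be the unit ball of $V^*$. For some $\alpha>0$, this ball contains an uncountable set whose points are at least $\alpha$ apart in norm. The weak* topology of $\mathbb B$ is compact and metrizable. After discarding countably many points, we obtain a nonempty $\alpha$-separated set $K\subset\mathbb B$ without weak* isolated points.

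Let $\{v_i\}$ be dense in the unit ball of $V$, and put $\nu(s)=\sum_i2^{-i}\langle v_i,s\rangle^2$. For a bounded, convex, weak* lower semicontinuous function $\varphi$ on $\mathbb B$, define
$$f_\varphi(x)=\max_{s\in\mathbb B}\{\langle x,s\rangle-\varphi(s)\}\quad(x\in V),\qquad f_\varphi(x)=+\infty\quad(x\notin V).$$
Then $(x,t)\in\partial f_\varphi$ if and only if $x\in V$ and $t|_V$ attains this maximum.

Let $A$ be the normal cone operator of $\{0\}$, and give arbitrary valid answers for it. We construct $B=\partial f_\varphi$ along the run, starting from $\varphi_0=0$ and $c_0=1$.

*Step $k$.* Assume that $\varphi_{k-1}$ is convex and weak* continuous, and that $K\cap\{\varphi_{k-1}<c_{k-1}\}$ is nonempty. This set is then infinite, so it contains a point $\gamma_k$ with $\|\gamma_k-w^k|_V\|\ge\alpha/2$. Choose $c$ and $\eta>0$ with
$$\varphi_{k-1}(\gamma_k)<c<c+4\eta<c_{k-1},$$
and set
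$$\varphi_k=\max\{\varphi_{k-1},\ c+\eta\,\nu(\cdot-\gamma_k)\}.$$
The only minimizer of $\varphi_k$ is $\gamma_k$, where its value is $c$.

If the query concerns $B$, we answer with a pair $(x,t)\in\partial f_{\varphi_k}$ such that $t|_V\neq\gamma_k$. To see that one exists, start with an answer satisfying $\Theta(x,t)<\varepsilon$, and suppose that $t|_V=\gamma_k$. Take $s_m\in K\setminus\{\gamma_k\}$ converging weak* to $\gamma_k$. For $0<\beta<1$, put $t_m=\gamma_k+\beta(s_m-\gamma_k)$. Then
$$\beta\alpha\le\|t_m-\gamma_k\|\le2\beta,\qquad f_{\varphi_k}(x)+\varphi_k(t_m)-\langle x,t_m\rangle\to0 .$$
The Brøndsted–Rockafellar theorem in $V$ gives $(x_m,t_m')\in\partial(f_{\varphi_k}|_V)$ with $x_m\to x$ and $\|t'_m-t_m\|\to0$. Replace $x$ by $x_m$, and add to $t$ a norm-preserving extension of $t_m'-\gamma_k$. For small $\beta$ and large $m$, this is an answer of the required kind.

The set $\Omega_k=\{s\in\mathbb B:\|s-w^k|_V\|\le\alpha/3\}$ is weak* compact and does not contain $\gamma_k$. So we can choose $c_k\in(c,c_{k-1})$ such that $\varphi_k>c_k$ on $\Omega_k$, and also at $t|_V$ if $B$ was queried. Since $\varphi_k(\gamma_k)<c_k$, the induction continues.

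*The limit.* Let $\varphi=\sup_k\varphi_k$. Then $\varphi_k\le\varphi\le\max\{\varphi_k,c_k\}$ for all $k$. If $(x,t)$ was the answer for $B$ at step $k$, then $\varphi(t|_V)=\varphi_k(t|_V)$, so $(x,t)\in\partial f_\varphi$. Thus we have constructed a run on $(A,\partial f_\varphi)$.

Since $\widehat A=\{0\}\times X^*$, both $\widehat S(A,B)$ and $S_e(A,B)$ equal the nonempty set of pairs $(0,w)$ such that $w|_V$ minimizes $\varphi$. Finally, $\min\varphi\le\varphi(\gamma_k)\le c_k$, whereas $\varphi>c_k$ on $\Omega_k$. So $\|w^k-w\|>\alpha/3$ for all such $w$ and all $k$. □

Theorems 4.5 and 5.2 give a characterization.

**Corollary 5.3.** *A Banach space is Asplund if and only if it admits a method with the following property: in every run on maximal monotone operators $A,B$ of type (D) whose sum has a zero, $w^k$ converges in norm to the second component of a point of $\widehat S(A,B)$.*

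In the presence of $\ell_1$, a much weaker conclusion already fails for feasibility problems. We write $N_C$ for the normal cone operator of $C$.

**Theorem 5.4.** *Suppose that $X$ contains an isomorphic copy of $\ell_1$. For every method there are closed convex sets $C^+,C^-$ with a common point, and a run on $A=N_{C^+}$, $B=N_{C^-}$, such that one of the following holds:*

- *$\{z^k\}$ is unbounded;*
- *no weak\* cluster point of $\{z^k\}$ in $X^{**}$ is the first component of a point of $\widehat S(A,B)$.*

*Proof.* Let $Y\subset X$ be the copy of $\ell_1$, and let $\Delta$ be the Cantor set. Call one coordinate functional of $Y$ $\omega$, and extend it continuously to $X$. Index the other coordinates by pairs $(m,U)$, with $m\ge1$ and $U\subset\Delta$ clopen. Denote the corresponding unit vectors by $f_{m,U}$. The coordinates with first index $m$ form *block $m$*. For $z\in Y$, let
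$$\Lambda_mz=\sum_Uz_{m,U}1_U\in C(\Delta).$$
Then $\|\Lambda_mz\|_\infty\to0$ as $m\to\infty$.

We start with $C^+=C^-=Y$ and shrink these sets as the run proceeds. The first components of the answers for $A$ will be called *$+$points*, and those for $B$ *$-$points*. We maintain two properties:

- (a) All answers given so far belong to $N_{C^+}$ or $N_{C^-}$ respectively, and the $\pm$points together are linearly independent.
- (b) Membership in $C^\pm$ depends only on $\omega$ and on finitely many blocks.

An answer remains valid when its set shrinks, provided that its first component stays in the set.

The run is divided into phases $j=1,2,\dots$. At the start of phase $j$ we also require:

- (c) $\omega(C^+\cap C^-)=\mathbb R$, and a finitely supported $\zeta_{j-1}\in C^+\cap C^-$ has been chosen, with $\zeta_0=0$.

*Start of phase $j$.* Let $Z$ be the current set $C^+\cap C^-$. By linear independence, there is a finitely supported functional $u$ on $Y$ such that $j-\omega(x)\pm u(x)\le-1$ at each $\pm$point $x$. Put
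$$a(z)=|j-\omega(z)|+|u(z)|,\qquad H=1+2^ja(\zeta_{j-1}).$$
Choose $m$ so large that block $m$ is not involved in $u$, $C^\pm$ or $\zeta_{j-1}$, and $H\|\Lambda_mx\|_\infty\le1$ at all $\pm$points. For $s\in\Delta$, define on $Y$
$$\ell_s^\pm(z)=j-\omega(z)\pm\big(u(z)+H\Lambda_mz(s)\big).$$
Take $z\in Z$ with $\omega(z)=j$, and replace its block $m$ by $-(u(z)/H)f_{m,\Delta}$. This gives $z^\circ\in Z$ at which all the functions $\ell^\pm_s$ vanish.

During the phase we keep a nonempty clopen set $U$ and a number $\eta\in[0,1)$ such that
$$\ell_s^\pm(x)\le\eta\quad\text{for all }s\in U\text{ and all }\pm\text{points }x.\tag{5.1}$$
Initially $U=\Delta$ and $\eta=0$. The point $z^\circ$ will stay in both sets throughout the phase.

*Answering a query.* We treat a query to $A$; the other case is symmetric. Partition $U$ into nonempty clopen sets $U_1,\dots,U_N$. For $0\le i\le N$, let
$$K_i=\{z\in C^+:\ell_s^+(z)\le\eta\ \text{for all }s\in U_1\cup\dots\cup U_i\}.$$
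These sets contain $z^\circ$ and all $+$points. The numbers $\inf_{K_i}\kappa$ are nondecreasing in $i$ and lie between $\inf_X\kappa$ and $\kappa(z^\circ)$. So, given $\delta\in(0,1)$, for large $N$ there are $i<N$ and $x_0\in K_{i+1}$ with
$$\kappa(x_0)\le\inf_{K_i}\kappa+\delta.$$
The point $x_0$ lies in the bounded set $\{\kappa\le\kappa(z^\circ)+1\}$, and the functions $\ell_s^+$ have a common Lipschitz constant. By Lemma 5.1, for small $\delta$ there is $(x,t)\in N_{K_i}$ with
$$\Theta(x,t)<\varepsilon,\qquad \ell_s^+(x)\le(1+\eta)/2\quad(s\in U_{i+1}).$$
To restore linear independence, add to $x$ a small multiple of a suitable unit vector from a block not involved in $K_i$ or in the $\ell_s^+$. Since $K_i$ is invariant in this direction, $t$ remains a normal vector.

Give this answer, and replace $C^+$, $U$ and $\eta$ by $K_i$, $U_{i+1}$ and $(1+\eta)/2$. Properties (a), (b) and (5.1) persist.

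*End of the phase.* The phase ends after we answer a query whose accompanying output satisfies $\omega(z^k)>j-2$. The constraints added to $C^\pm$ in this phase are indexed by clopen sets $S^\pm\subset\Delta$. These two sets are disjoint, because indices are removed from $U$ when they are used.

Given $z\in Z$, replace its block $m$ by
$$\frac{a(z)}H\big(f_{m,S^-}-f_{m,S^+}\big).$$
The new point satisfies $\ell^\pm_s\le0$ for $s\in S^\pm$, and has the same value of $\omega$. So $\omega(C^+\cap C^-)=\mathbb R$ again. Applied to $\zeta_{j-1}$, the same operation gives $\zeta_j\in C^+\cap C^-$ with $\|\zeta_j-\zeta_{j-1}\|_{\ell_1}\le2^{1-j}$. This restores (c).

*Conclusion.* Suppose that all phases end. Then $\{z^k\}$ is unbounded. Take as final sets the intersections of the successive sets $C^+$ and of the successive sets $C^-$. Both contain $\lim_j\zeta_j$, and all answers are valid for them.

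Suppose instead that phase $j$ never ends. By compactness, some $\gamma$ belongs to all the successive sets $U$. Take the same intersections, and add the constraints $\ell_\gamma^\pm\le1$ respectively. Both final sets contain $z^\circ$, and all answers are valid by (5.1).

Extend the functional $u+H\Lambda_m(\cdot)(\gamma)$ continuously to $X$. If $(z,w)\in\widehat S(A,B)$, Lemma 2.1(ii) gives $\ell_\gamma^+(z)\le1$ and $\ell_\gamma^-(z)\le1$. Adding these inequalities, $\omega(z)\ge j-1$. But $\omega(z^k)\le j-2$ for all large $k$, so $z$ is not a weak* cluster point of $\{z^k\}$. □

We leave open which non-Asplund spaces without a copy of $\ell_1$ admit a method whose outputs, on solvable problems, are bounded and have all their weak* cluster points in $\widehat S(A,B)$.
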